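# A Short Proof of the All-time Safety Theorem for dSLAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Zhu proved that, with high probability, robots controlled by their algorithm dSLAP avoid collisions for the rest of the mission, provided that they start near the computed safe sets and travel at most one finest grid cell per iteration. We reprove this theorem with a three-step connectedness argument. The setting is that of the original proof: Lipschitz dynamics, trajectories in a compact state space covered by the grids, and a Gaussian posterior for the disturbance. The new proof uses one grid and no induction. It removes one hypothesis and, for a fixed starting iteration, lowers the failure probability. It also shows that the theorem is degenerate on a connected state space: when the confidence bounds hold, its hypotheses allow only one robot and no obstacle. We add short proofs of one-iteration safety, under a condition on the collision margins that cannot be omitted, and of recursive feasibility, under bounds on the learning uncertainty and on the speeds of higher-priority robots.

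## I. Introduction

A robot that learns its disturbances while moving has to stay safe under a model that keeps changing. One approach is to estimate the disturbance by Gaussian process regression (GPR) [4] and to plan against the resulting confidence interval, as in [3]. Yuan and Zhu [1], [2] carry this approach to teams of robots. In each iteration, their algorithm dSLAP updates the model, halves the grid spacing and recomputes a set of safe grid points. Conflicts between robots are settled by priorities [5]. Their main result is the all-time safety theorem [1, Theorem III.3]. Its proof, the only one we know of, takes sixteen lemmas and follows the unsafe sets from each grid to the next.

Safety on a fixed grid is well understood. Paper [6] develops the set-valued Euler schemes on which dSLAP is built. Book [7] obtains safe sets as maximal invariant sets of finite games, and paper [8] gives the relation under which a grid controller is valid for the continuous system. Paper [9] combines finite abstractions with GPR and shows that, on a fixed grid with nested confidence intervals, new data cannot shrink the safe set.

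It is also known that grid models behave poorly when the time step is short relative to the cell size. Paper [10] scales the two together to limit self-loops. Paper [11] explains how short steps create spurious trajectories that can make synthesis infeasible, and paper [12] shows a grid abstraction in which every cell ends up unsafe. Our observation is that the hypotheses of the all-time safety theorem put dSLAP in this regime, and that the theorem follows directly from this fact.

**Contribution statement.** We work in the setting of [1], written out in Assumptions II.1 and III.1.

- We give a short proof of all-time safety (Theorem III.3). If robots travel at most one finest cell per iteration, then on the confidence event every grid neighbor of a safe point is safe. Hence a continuous trajectory cannot leave the neighborhood of the safe set.
- We give short proofs of the other two guarantees obtained in [1], namely one-iteration safety (Theorem III.2) and recursive feasibility (Proposition III.4). Neither is used for Theorem III.3.

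No lemma of [1] is assumed.

**Distinction statement.** Our results differ from those of [1] in four ways. (i) Theorem III.3 does not need the hypothesis $4\gamma\bar\sigma\epsilon^{[i]}\le h_{p_{\tilde k}}$ of [1]. (ii) For a fixed starting iteration, its failure probability has no factor for the number of iterations. (iii) It identifies a degeneracy of the hypotheses on connected state spaces. (iv) Theorem III.2 states a margin condition that the proof in [1] needs but the statement there omits. This condition holds automatically under the hypotheses of Theorem III.3.

*Notations.* We write $\|\cdot\|$ for the maximum norm, $\rho$ for the associated distance, and $\mathcal B(x,r)$ for the closed ball of radius $r$ about $x$. The distance to the empty set is $\infty$. A superscript $[i]$ refers to robot $i$ and is dropped once $i$ is fixed.

## II. Problem Formulation

*Mobile multi-robot system.* Robot $i\in\mathcal V=\{1,\dots,n\}$ obeys

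$$\dot x^{[i]}(t)=F^{[i]}\big(x^{[i]}(t),u^{[i]}(t)\big),\qquad F^{[i]}=f^{[i]}+g^{[i]}, \tag{1}$$

where $f^{[i]}$ is known and $g^{[i]}$ is not. As in [1], it is part of the model that $x^{[i]}(t)\in\mathcal X\subset\mathbb R^{n_x}$ and $u^{[i]}(t)\in\mathcal U\subset\mathbb R^{n_u}$ at all times.

**Assumption II.1.**

- **(A1)** *(Lipschitz continuity).* The constants $\ell^{[i]}$ and $m^{[i]}$ given to the planner satisfy $\|F^{[i]}(x,u)-F^{[i]}(x',u)\|\le\ell^{[i]}\|x-x'\|$ and $\|F^{[i]}(x,u)\|\le m^{[i]}$ for all $x,x'\in\mathcal X$ and $u\in\mathcal U$.
- **(A2)** *(Compactness).* Both $\mathcal X$ and $\mathcal U$ are compact sets. ∎

*Motion planning.* Let $\mathcal X_O\subset\mathcal X$ be the closed obstacle region and let $\zeta>0$ be the robot radius. The team is *collision-free at time $t$* if

$$x^{[i]}(t)\notin\mathcal X_O\quad\text{for all } i,\qquad \rho\big(x^{[i]}(t),x^{[j]}(t)\big)>2\zeta\quad\text{for all } j<i.$$

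In the notation of [1], this says that $x^{[i]}(t)\in\mathcal X_F^{[i]}(x^{[\neg i]}(t))$ for every $i$.

*Problem statement.* We want to show that a team which is near its safe sets at the start of one iteration is collision-free for the rest of the mission.

## III. Distributed Safe Learning and Planning

This section recalls the parts of dSLAP that affect safety and then states the results. Iteration $k=0,\dots,\tilde k$ occupies the time interval $[k\xi,(k+1)\xi)$. During it, each robot computes a policy $\pi_k^{[i]}$ and executes the previous one.

The mission is the interval $[0,T]$. Here $T=(\tilde k+1)\xi$, or $T=(\tilde k+2)\xi$ if the last computed policy is also executed. Both choices are allowed below. The algorithm specifies no input after that.

### A. System learning

In iteration $k$, robot $i$ applies GPR to all its noisy samples of $g^{[i]}$. This gives a mean $\mu_k^{[i]}$ and a standard deviation $\sigma_k^{[i]}$ on $\mathcal X\times\mathcal U$. Put $\bar\sigma_k^{[i]}=\sup\sigma_k^{[i]}$. Extra samples never increase the GPR variance [4], so $\bar\sigma_k^{[i]}\le\bar\sigma_{k-1}^{[i]}$.

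### B. Safe-state identification

*Dynamics discretization.* The grids of iteration $k$ are

$$h_k=2^{-k}h_0,\qquad \mathcal X_k=h_k\mathbb Z^{n_x}\cap\mathcal X,\qquad \mathcal U_k=h_k\mathbb Z^{n_u}\cap\mathcal U. \tag{2}$$

These are called $h_{p_k}$, $\mathcal X_{p_k}$ and $\mathcal U_{p_k}$ in [1]. Robot $i$ has a time step $\epsilon=\epsilon^{[i]}$ such that $\xi/\epsilon$ is a positive integer. Given a reliability factor $\gamma>0$, its one-step forward sets are

$$
\begin{aligned}
\mathsf{FR}_k(x,u)&=\mathcal B\big(c_k(x,u),r_k\big)\cap\mathcal X_k,\\
c_k(x,u)&=x+\epsilon\big(f(x,u)+\mu_k(x,u)\big),\\
r_k&=s_k+(3+2\epsilon\ell)h_k+\epsilon^2\ell m,\qquad s_k=\epsilon\gamma\bar\sigma_k .
\end{aligned}
\tag{3}
$$

*Obstacle and inter-robot collision avoidance.* Call $x\in\mathcal X_k$ *blocked* for robot $i$ in iteration $k$ if

$$\rho(x,\mathcal X_O)\le m^{[i]}\epsilon^{[i]}+h_k\quad\text{or}\quad\rho\big(x,x^{[j]}(k\xi)\big)\le b_k^{[ij]}\ \text{ for some } j<i, \tag{4}$$

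where

$$b_k^{[ij]}=2\zeta+2\xi m^{[j]}+m^{[j]}\epsilon^{[j]}+2h_k+s_k^{[i]}.$$

The procedures OCA and ICA of [1] work as follows. Every grid point starts with the input list $\mathcal U_k(x)=\mathcal U_k$. There is one stage for the obstacle and one for each $j<i$. A stage marks the corresponding blocked points and then applies two rules until nothing changes:

- **(R1)** Delete $u$ from $\mathcal U_k(x)$ if $\mathsf{FR}_k(x,u)$ contains a marked point.
- **(R2)** Mark $x$ if $\mathcal U_k(x)$ is empty.

The points left unmarked form the *safe set* $S_k^{[i]}$, called $\mathcal X^{[i]}_{\mathrm{safe},k}$ in [1]. From now on, $\mathcal U_k(x)$ denotes the final list.

### C. Active learning and real-time control

At each sampling instant $\tau=k\xi,\,k\xi+\epsilon,\dots,(k+1)\xi-\epsilon$, the robot finds a point $\hat x\in S_{k-1}$ nearest to $x(\tau)$. It then holds an input from $\mathcal U_{k-1}(\hat x)$ for time $\epsilon$. The input is selected by a model predictive controller, but our arguments apply to every selection.

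### D. Performance guarantees

**Assumption III.1.**

- **(B1)** *(Realization of process).* The disturbance $g^{[i]}$ acts on one coordinate and is drawn from the GPR prior. Given the data available in iteration $k$, its value at $(x,u)$ has the posterior law $\mathcal N\big(\mu_k^{[i]}(x,u),\sigma_k^{[i]}(x,u)^2\big)$.
- **(B2)** *(Covering).* Every point of $\mathcal X$ is within $h_k$ of $\mathcal X_k$, and $\mathcal U_k\neq\emptyset$. ∎

Both parts are used in [1]. Part (B1) is its Assumption III.1, together with the posterior law taken in its Lemma IV.1. The covering property is invoked in the proof of its Lemma IV.4. It holds when $\mathcal X$ is a box with sides of length at least $h_0$, and Section V-A shows that it cannot be dropped.

Let $E_k$ be the *confidence event* on which

$$\|g^{[i]}(x,u)-\mu_k^{[i]}(x,u)\|\le\gamma\bar\sigma_k^{[i]}\quad\text{for all } i\in\mathcal V,\ x\in\mathcal X_k,\ u\in\mathcal U_k, \tag{5}$$

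and put $\delta_k=n|\mathcal X_k||\mathcal U_k|e^{-\gamma^2/2}$. For $1\le k\le\tilde k+1$, the initial condition of [1] is

$$C_k^{[i]}:\qquad \mathcal B\big(x^{[i]}(k\xi),h_{k-1}\big)\cap S_{k-1}^{[i]}\neq\emptyset .$$

**Theorem III.2.** *(One-iteration safety).* Let Assumptions II.1 and III.1 hold, fix $1\le k\le\tilde k+1$, and assume

$$m^{[i]}\epsilon^{[i]}\le m^{[j]}\epsilon^{[j]}+h_{k-1}\quad\text{for all } j<i. \tag{6}$$

The following holds on $E_{k-1}$, which has probability at least $1-\delta_{k-1}$. If $C_k^{[i]}$ holds for all $i$, then the team is collision-free at all mission times in $[k\xi,(k+1)\xi]$. ∎

Condition (6) holds for identical robots, and it follows from (7) below. It is missing from the statement in [1]. The proof of Lemma IV.8 there needs it, because robot $j$ broadcasts a margin containing $m^{[j]}\epsilon^{[j]}$ and not $m^{[i]}\epsilon^{[i]}$. Section V-B shows that the statement is false without it.

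The next result is the main theorem.

**Theorem III.3.** *(All-time safety).* Let Assumptions II.1 and III.1 hold, fix $1\le k\le\tilde k+1$, and assume

$$\xi\max_{j\in\mathcal V}m^{[j]}\le h_{\tilde k}. \tag{7}$$

The following holds on $E_{k-1}$, which has probability at least $1-\delta_{k-1}$. If $C_k^{[i]}$ holds for all $i$, then:

- (a) The team is collision-free at all mission times $t\ge k\xi$.
- (b) If $\mathcal X$ is connected, then $n=1$ and $\mathcal X_O=\emptyset$. In particular, no collision can occur after time $T$ either. ∎

Part (a) contains [1, Theorem III.3]. That theorem has the same conclusion with probability at least $1-\tilde k\delta_{\tilde k}$, and $\delta_{k-1}\le\delta_{\tilde k}$ because the grids are nested. It also assumes $4\gamma\bar\sigma\epsilon^{[i]}\le h_{\tilde k}$, where $\bar\sigma$ serves as a prior bound on every $\bar\sigma_k^{[i]}$. If the starting iteration $k\in\{1,\dots,\tilde k\}$ is allowed to depend on the outcome, apply (a) on $E_0\cap\dots\cap E_{\tilde k-1}$. This event has probability at least $1-\tilde k\delta_{\tilde k}$, the bound of [1].

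The proof in [1] shows along the way that the initial condition passes from each iteration to the next. We recover this fact too.

**Proposition III.4.** *(Recursive feasibility).* Let Assumptions II.1 and III.1 hold, and fix $i$ and $1\le k\le\tilde k$. Assume that every point of $\mathcal X_k$ is within $h_k$ of $\mathcal X_{k-1}$, and that

$$2s_k^{[i]}\le h_k,\qquad \xi m^{[j]}\le h_k\quad\text{for all } j<i. \tag{8}$$

Then, on $E_{k-1}\cap E_k$, condition $C_k^{[i]}$ implies $C_{k+1}^{[i]}$. ∎

The hypothesis on consecutive grids is used in [1, Lemma IV.14], and it holds for the boxes mentioned above.

### E. Discussion

*(Probabilistic safety).* Since $g^{[i]}$ is random, (A1) and $C_k^{[i]}$ are properties of the outcome. Each result says that every outcome in the named event which meets the hypotheses also meets the conclusion. This is what the proofs in [1] establish as well.

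Like [1], we take the GPR formulas as the posterior law, which treats the sampling locations as given. This modeling assumption enters only in Lemma IV.1, and the rest of the argument is deterministic. If the disturbance has $q$ uncertain coordinates, replace $\delta_k$ by $q\delta_k$.

*(Strength and weakness).* The proof of Theorem III.3 does not use the feedback law, so its conclusion holds for arbitrary inputs in $\mathcal U$. The reason is that (7) is very restrictive. For example, if $\mathcal X$ is a box containing an obstacle, the proof shows that (7) makes the safe set empty on the confidence event. This is a limitation of the sufficient condition in [1]. It says nothing against dSLAP with longer time steps, where Theorem III.2 still applies.

*(A second proof).* The hypotheses of [1, Theorem III.3] imply (6) and (8) in every iteration. Given the hypothesis on consecutive grids, induction with Proposition III.4 and Theorem III.2 therefore yields safety through iteration $\tilde k$ on $E_{k-1}\cap\dots\cap E_{\tilde k-1}$. This is a second proof of the theorem of [1], with its original probability bound, and it does not use the degeneracy. For a single robot it needs no restriction on $\xi$.

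## IV. Proof

The argument is arranged as follows.

1. Section IV-A bounds the probability of the confidence event.
2. Section IV-B records what the construction of the safe sets provides.
3. Sections IV-C and IV-D prove the two theorems independently of each other.
4. Section IV-E proves Proposition III.4.

The main theorem needs only Sections IV-A, IV-B and IV-D.

### A. Concentration inequality of Gaussian process

The following is the standard argument of [13, Lemma 5.1], which [1] also uses.

**Lemma IV.1.** Under (B1), $\Pr(E_k)\ge1-\delta_k$.

**Proof:** Let $Z$ be standard normal with density $\phi$. For $v\ge0$ we have $\phi(\gamma+v)\le e^{-\gamma^2/2}\phi(v)$. Integrating gives $\Pr(|Z|>\gamma)\le e^{-\gamma^2/2}$. Hence each inequality in (5) fails with probability at most $e^{-\gamma^2/2}$, conditionally on the data and therefore unconditionally. There are $n|\mathcal X_k||\mathcal U_k|$ such inequalities. ∎

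### B. Set-valued approximation

Fix a robot $i$.

**Lemma IV.2.** If $x\in S_k$, then $x$ is not blocked, $\mathcal U_k(x)\ne\emptyset$, and $\mathsf{FR}_k(x,u)\subset S_k$ for every $u\in\mathcal U_k(x)$.

**Proof:** When the construction stops, all blocked points are marked, and neither (R1) nor (R2) changes anything. ∎

Let $y\in S_{k-1}$, $j<i$ and $t\ge k\xi$. The point $y$ is not blocked in iteration $k-1$, and robot $j$ travels at most $m^{[j]}(t-(k-1)\xi)$ between times $(k-1)\xi$ and $t$. So (4) gives

$$\rho(y,\mathcal X_O)>m^{[i]}\epsilon^{[i]}+h_{k-1}, \tag{9}$$

$$\rho\big(y,x^{[j]}(t)\big)>2\zeta+m^{[j]}\epsilon^{[j]}+2h_{k-1}-m^{[j]}\big(t-(k+1)\xi\big). \tag{10}$$

Moreover, (3) and (5) show that on $E_k$,

$$\|c_k(x,u)-x-\epsilon F(x,u)\|\le s_k\qquad\text{for all } x\in\mathcal X_k,\ u\in\mathcal U_k. \tag{11}$$

### C. Proof of Theorem III.2

This is the usual refinement argument [8], combined with the Euler error estimate of [6]. Write $h=h_{k-1}$.

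**Lemma IV.3.** Assume $E_{k-1}$ and $C_k^{[i]}$. At every sampling instant $\tau$ of robot $i$ in iteration $k$, the selected point $\hat x$ satisfies $\|x(\tau)-\hat x\|\le h$, and

$$\mathcal B\big(x(\tau+\epsilon),h\big)\cap\mathcal X_{k-1}\subset S_{k-1}. \tag{12}$$

**Proof:** The first claim holds at $\tau=k\xi$ by $C_k^{[i]}$. Suppose it holds at $\tau$, and let $u$ be the selected input. Then $\|x(t)-\hat x\|\le h+m\epsilon$ on $[\tau,\tau+\epsilon]$. We have

$$x(\tau+\epsilon)-\hat x-\epsilon F(\hat x,u)=x(\tau)-\hat x+\int_\tau^{\tau+\epsilon}\big(F(x(t),u)-F(\hat x,u)\big)\,dt .$$

Hence (A1) and (11) give

$$\|x(\tau+\epsilon)-c_{k-1}(\hat x,u)\|\le h+\epsilon\ell(h+m\epsilon)+s_{k-1}\le r_{k-1}-h .$$

So the left side of (12) lies in $\mathsf{FR}_{k-1}(\hat x,u)$, which lies in $S_{k-1}$ by Lemma IV.2. It is nonempty by (B2), so the first claim holds at the next instant. ∎

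**Proof of Theorem III.2:** Let $t\in[k\xi,(k+1)\xi]$ be a mission time. By Lemma IV.3, $x^{[i]}(t)$ is within $h+m^{[i]}\epsilon^{[i]}$ of a point of $S_{k-1}^{[i]}$. By (9), it is not in $\mathcal X_O$. By (10) and (6), for $j<i$,

$$\rho\big(x^{[i]}(t),x^{[j]}(t)\big)>2\zeta+m^{[j]}\epsilon^{[j]}+h-m^{[i]}\epsilon^{[i]}\ge2\zeta .$$

The probability bound is Lemma IV.1. ∎

### D. Proof of Theorem III.3

The probability bound is Lemma IV.1. Work on $E_{k-1}$, fix $i$, and write $h=h_{k-1}$ and $S=S_{k-1}^{[i]}$.

*D.1) Every grid point within $2h$ of $S$ belongs to $S$.* Let $x\in S$, and choose $u\in\mathcal U_{k-1}(x)$ by Lemma IV.2. By (7), we have $m\epsilon\le m\xi\le h_{\tilde k}\le h$. So (11) puts $c_{k-1}(x,u)$ within $s_{k-1}+h$ of $x$. On the other hand, $r_{k-1}\ge s_{k-1}+3h$ by (3). Therefore

$$\mathcal B(x,2h)\cap\mathcal X_{k-1}\subset\mathsf{FR}_{k-1}(x,u)\subset S .$$

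*D.2) The robot stays within $h$ of $S$.* Consider the closed sets

$$A=\{z\in\mathcal X:\rho(z,S)\le h\},\qquad A'=\{z\in\mathcal X:\rho(z,\mathcal X_{k-1}\setminus S)\le h\}.$$

They cover $\mathcal X$ by (B2), and they are disjoint by D.1. The path of robot $i$ from time $k\xi$ onward is a connected subset of $\mathcal X$, and it starts in $A$ by $C_k^{[i]}$. Hence it lies entirely in $A$.

*D.3) The robot does not collide.* Let $k\xi\le t\le T$, and choose $y\in S$ within $h$ of $x^{[i]}(t)$. By (9), $x^{[i]}(t)\notin\mathcal X_O$. Now let $j<i$ and put $N=\tilde k-k+1\ge0$. Since $T\le(\tilde k+2)\xi$, conditions (7) and (2) give

$$m^{[j]}\big(t-(k+1)\xi\big)\le Nh_{\tilde k}\le2^Nh_{\tilde k}=h .$$

By (10), $\rho(y,x^{[j]}(t))>2\zeta+h$, and so $\rho(x^{[i]}(t),x^{[j]}(t))>2\zeta$. Since $i$ was arbitrary, this proves (a).

For (b), suppose that $\mathcal X$ is connected. Then the partition in D.2 forces $A=\mathcal X$ for each robot. By (9), $A$ contains no point of $\mathcal X_O$, so $\mathcal X_O=\emptyset$. If there were a robot $i=2$, then (10) with $t=k\xi$ would put $x^{[1]}(k\xi)$ outside its set $A$. Hence $n=1$. ∎

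### E. Proof of Proposition III.4

Here we use the maximality of the safe set [7], in the way that [9] does on a fixed grid.

**Lemma IV.4.** Let $W\subset\mathcal X_k$ contain no blocked point. Suppose that each $y\in W$ has an input $u_y\in\mathcal U_k$ with $\mathsf{FR}_k(y,u_y)\subset W$. Then $W\subset S_k$.

**Proof:** Otherwise, let $y$ be the first point of $W$ to be marked. It is marked by (R2), so $u_y$ was deleted earlier by (R1). Thus a point of $\mathsf{FR}_k(y,u_y)\subset W$ was marked before $y$, a contradiction. ∎

**Proof of Proposition III.4:** Now write $h=h_k$, so that $h_{k-1}=2h$. We apply Lemma IV.4 to

$$W=\{y\in\mathcal X_k:\rho(y,S_{k-1})\le h\}.$$

Given $y\in W$, choose $x\in S_{k-1}$ within $h$ of $y$, and choose $u\in\mathcal U_{k-1}(x)\subset\mathcal U_k$.

First, $y$ is not blocked. Indeed, (9) gives $\rho(y,\mathcal X_O)>m\epsilon+h$. For $j<i$, we use that $x$ is not blocked in iteration $k-1$, then (8), then $s_k\le s_{k-1}$:

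$$\rho\big(y,x^{[j]}(k\xi)\big)>b_{k-1}^{[ij]}-h-\xi m^{[j]}\ge b_{k-1}^{[ij]}-2h\ge b_k^{[ij]} .$$

Second, $\mathsf{FR}_k(y,u)\subset W$. The estimate is a variant of [1, Lemma IV.6]. By (A1) and two uses of (11),

$$\|c_k(y,u)-c_{k-1}(x,u)\|\le s_k+(1+\epsilon\ell)h+s_{k-1}.$$

Let $y'\in\mathsf{FR}_k(y,u)$, and choose $x'\in\mathcal X_{k-1}$ within $h$ of $y'$. By (3) and (8),

$$
\begin{aligned}
\|x'-c_{k-1}(x,u)\|&\le h+r_k+s_k+(1+\epsilon\ell)h+s_{k-1}\\
&=r_{k-1}+2s_k-(1+\epsilon\ell)h\le r_{k-1}.
\end{aligned}
$$

So $x'\in\mathsf{FR}_{k-1}(x,u)\subset S_{k-1}$, and hence $y'\in W$. Lemma IV.4 now gives $W\subset S_k$.

Finally, choose $y\in\mathcal X_k$ within $h$ of $x^{[i]}((k+1)\xi)$, and $x'\in\mathcal X_{k-1}$ within $h$ of $y$. Then $x'$ is within $h_{k-1}$ of $x^{[i]}((k+1)\xi)$, so $x'\in S_{k-1}$ by (12). Hence $y\in W\subset S_k$, which gives $C_{k+1}^{[i]}$. ∎

## V. Examples

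Two conditions that we state, (B2) and (6), appear in [1] only inside the proofs. The examples below show that neither can be omitted.

In both examples, $k=\tilde k=1$, $T=2$, $\xi=h_0=1$, $\mathcal U=\{0\}$ and $\ell^{[i]}=10^{-3}$. The prior has mean zero and constant kernel $\eta^2$, and $\gamma=1/(2\eta)$. Each $g^{[i]}$ is then a constant with law $\mathcal N(0,\eta^2)$, acting on the first coordinate. The only sample is taken at time $0$ and is first used in iteration $1$. Thus (B1) holds, $\mu_0^{[i]}=0$ and $\gamma\bar\sigma_0^{[i]}=1/2$.

As $\eta\to0$, both $\delta_0$ and $\delta_1$ tend to $0$, while the event $\max_i|g^{[i]}|<0.02$ has probability tending to $1$. We exhibit a collision on this event.

### A. A grid that does not cover the state space

Take one robot, with

$$\mathcal X=\{(0,0)\}\cup\big([0,2]\times\{\tfrac13\}\big),\qquad \mathcal X_O=\{(1.1,\tfrac13)\}.$$

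Let $f=(0.4,0)$, $m=1/2$, $\epsilon=1/10$ and $x(0)=(0.5,\tfrac13)$. Then (7) holds, and so does $4\gamma\eta\epsilon\le h_1$.

The origin is the only grid point. It is not blocked, because $1.1>m\epsilon+h_0$, and so it is safe. The state $x(1)$ is within $0.92$ of the origin, so $C_1^{[1]}$ holds. Yet the robot hits the obstacle during the interval $(1,2)$.

### B. Unequal margins

Take two robots on $\mathcal X=[-200,200]$, with no obstacle and $\zeta=\epsilon^{[1]}=\epsilon^{[2]}=1$. Let

$$f^{[1]}=0,\quad m^{[1]}=1,\quad x^{[1]}(0)=0,\qquad f^{[2]}=100,\quad m^{[2]}=101,\quad x^{[2]}(0)=-150 .$$

Robot 1 has no blocked point, so $C_1^{[1]}$ holds. For robot 2 we have $b_0^{[21]}=7.5$ and $r_0=3.603$, so

$$\mathsf{FR}_0(x,0)=\{x+97,\dots,x+103\}\cap\mathcal X .$$

Lemma IV.4 with $W=\{-50\}\cup\{8,\dots,200\}$ shows that $-50$ is safe, so $C_1^{[2]}$ holds. Every hypothesis of Theorem III.2 except (6) is met, yet the robots meet during the interval $(1,2)$.

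## VI. Conclusion and Future Work

In the setting of [1], all-time safety of dSLAP follows from one inclusion: under (7), each forward set contains all grid neighbors of its base point on the confidence event. The same inclusion shows that the hypotheses are degenerate on connected state spaces. For one robot, Theorem III.2 and Proposition III.4 give a guarantee without (7). A corresponding guarantee for several robots among obstacles in a connected state space is not proved here. It would require replacing (7), perhaps by letting the safe sets anticipate the motion of higher-priority robots.
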